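# The query complexity of interactive structure learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which rates of convergence are possible in interactive structure learning, in the worst case over the data distribution. A learnable class of classifiers is known to need either $O(\log 1/\epsilon)$ or about $1/\epsilon$ queries to reach error $\epsilon$. We show that when atomic questions involve $r\ge2$ points, the possible exponents of $1/\epsilon$ are exactly $0$, $1/r$, and the real numbers in $[1/(r-1),r]$. For rankings and binary hierarchical clusterings only finitely many exponents occur, and two integers attached to a class give its query complexity up to logarithmic factors. The exponents are the same under noisy partial correction.

## 1 Introduction

We study how much feedback is needed to learn a structure, such as a clustering, a ranking, a hierarchy or a metric, from an expert. In the framework of Dasgupta and Tosh [DT18], a structure is described by its answers to *atomic questions*, each about $r$ points. The learner displays its structure on a few points and the expert corrects or confirms one atom. That work proves consistency of a query-by-committee algorithm, gives rates assuming that its queries are informative, and asks for a characterization of query complexity. We take up the distribution-free form of this question.

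For classifiers, where $r=1$, the answer is a dichotomy [HY15]. Interaction either saves an exponential factor or, in the worst case, saves almost nothing. Since a structure is a multiclass classifier on atoms, one might expect the same in general. But atoms share points, and their distribution is a product. This changes the answer. If error $\epsilon$ requires roughly $\epsilon^{-\alpha}$ queries, we show that the finite values of $\alpha$ are exactly the following.

| Classes of | Possible exponents |
|---|---|
| classifiers (known) | $0,\ 1$ |
| clusterings with at most $K$ clusters, $K\ge2$ fixed | $0,\ 1$ |
| rankings | $0,\ \frac12,\ 1$ |
| flat clusterings | $0,\ \frac12,\ [1,2]$ |
| binary hierarchies | $0,\ \frac13,\ \frac12,\ 1$ |
| hierarchies | $0,\ \frac13,\ \frac12,\ [1,2]$ |
| metrics, with triplet comparisons | $0,\ \frac13,\ [\frac12,2]$ |
| arbitrary structures, $r\ge2$ | $0,\ \frac1r,\ [\frac1{r-1},r]$ |

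In Section 2 we attach two integers to a class, its *star level* $\ell$ and its *shattering level* $k$. The class is learnable if and only if $k\ge1$, and its error can be made to fall exponentially if and only if $\ell=r$. These two statements adapt known arguments. Sections 3 and 4 deal with all the cases in between, and show that
$$\frac1{\min(\ell+1,k)}\ \le\ \alpha\ \le\ \frac{r-\ell}{k}.$$
Section 5 derives the table, and shows that the lower bound is the true exponent for every class of rankings or binary hierarchies.

Section 6 turns to partial correction by a noisy expert who chooses what to fix. For clusterings, rankings and hierarchies of finite dimension, we obtain the optimal number of rounds for every snapshot size, up to logarithmic factors. We also show that structural query-by-committee can be exponentially slower than necessary. Section 7 discusses related work.

## 2 Structures, slices and stars

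### 2.1 The space of structures

Let $\mathcal X$ be a set of points and $\mathcal Y$ a finite set of answers. An *atom* is a tuple in $\mathcal X^r$, and $r$ is the *arity*. A *structure* is a function $g:\mathcal X^r\to\mathcal Y$. For $S\subseteq\mathcal X$, we write $g|_S$ for its restriction to $S^r$. The main examples are these.

- *Flat clusterings and rankings*, with $r=2$. The answer says whether $x,y$ share a cluster, or which of them comes first.
- *Hierarchies*, with $r=3$. On each finite set the structure comes from a rooted tree, and $g(x,y,z)$ is the subtree induced on three leaves.
- *Metrics*, with $r=3$. The answer is the sign of $d(x,y)-d(x,z)$.

In these examples an atom with a repeated point has the same answer in all structures.

The learner knows a class $\mathcal G$. It does not know the target $g^*\in\mathcal G$ or the data distribution $\mu$ on $\mathcal X$. It may draw any number of points from $\mu$, and may ask only about points it has drawn. It outputs a function $h$ on atoms, whose error is
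$$\mathrm{err}(h)=\mu^r\{a: h(a)\ne g^*(a)\}.$$
We assume that the sets and suprema below are measurable, as is automatic for countable $\mathcal X$.

### 2.2 Feedback

In the simplest protocol the learner names an atom $a$ and receives $g^*(a)$. Let $Q(\epsilon)$ be the least number of such queries with which some randomized learner achieves $\mathbb E\,\mathrm{err}(h)\le\epsilon$ for every $\mu$ and $g^*$. The class is *learnable* if $Q(\epsilon)$ is always finite. Its *exponent* is
$$\alpha(\mathcal G)=\limsup_{\epsilon\to0}\frac{\log(1+Q(\epsilon))}{\log(1/\epsilon)}.$$

Under *partial correction*, the learner displays a *snapshot* $g|_S$, for some $g\in\mathcal G$ and some set $S$ of at most $s$ points. The expert selects an atom $a\in S^r$ and reports an answer. We use the two assumptions of [DT18], with probabilities conditioned on the entire past.

**Assumption 1.** Given the selected atom $a$, the probability of reporting $g^*(a)$ exceeds that of each other answer by at least $\lambda>0$.

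**Assumption 2.** If $g|_S\ne g^*|_S$, the selected atom satisfies $g(a)\ne g^*(a)$ with probability at least $p_o>0$.

Let $R_s(\epsilon)$ be the least number of rounds that guarantees expected error at most $\epsilon$ against all such experts. We work with $Q$ until Section 6.

Constants may depend on $\mathcal G,r,|\mathcal Y|,\lambda$ and $p_o$. They do not depend on $\mu,g^*,\epsilon$ or, unless it is declared fixed, $s$. Bounds are for sufficiently small $\epsilon$, and a tilde hides powers of $\log(1/\epsilon)$.

### 2.3 Slices

A *$j$-slice* is the set of atoms obtained by fixing the points in $r-j$ coordinates and leaving the other $j$ free. We ask how large $j$ must be before each of two obstacles can appear in a slice.

Distinct atoms $a_1,\dots,a_N$ are *shattered* if each can be assigned two different answers so that all $2^N$ combinations occur in $\mathcal G$. The **shattering level** $k$ is the largest $j\in\{0,\dots,r\}$ for which shattered sets contained in a $j$-slice have uniformly bounded size. If $d$ is this bound, Natarajan's lemma [N89, HL95] gives
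$$\text{at most }(N+1)^d|\mathcal Y|^{2d}\text{ answer patterns on any $N$ atoms of a $k$-slice.}\tag{1}$$
When $k=r$ we say that $\mathcal G$ has *finite dimension*.

Atoms $a_1,\dots,a_N$ form a *star* if there are $g_0,g_1,\dots,g_N\in\mathcal G$ such that, for each $i\ge1$,
$$g_i(a_i)\ne g_0(a_i)\qquad\text{and}\qquad g_i|_{S_i}=g_0|_{S_i},$$
where $S_i$ is the set of points occurring in the atoms other than $a_i$. Thus the answer to $a_i$ cannot be deduced even from the whole structure on the remaining points. Any subset of a star is a star. The **star level** $\ell$ is the largest $j\in\{0,\dots,r\}$ for which stars contained in a $j$-slice have uniformly bounded size.

We call $(\ell,k)$ the *type* of $\mathcal G$.

### 2.4 Example: clustering the line

Suppose all clusters are intervals of $\mathbb R$. Then $g(x,\cdot)$ is the indicator of an interval containing $x$. Among three points on one side of $x$, two get the same answer, and one of these answers implies the other. So stars in 1-slices have size at most 4, and $\ell\ge1$.

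- *At most $K$ clusters.* On a finite set, the answers on the extreme points of the clusters determine the rest. Stars have size at most $2K$, and the type is $(2,2)$.
- *At most $K$ clusters, plus any number of singleton outliers.* The dimension is finite, but the pairs $(2i,2i+1)$ form arbitrarily large stars. The type is $(1,2)$.
- *Any number of clusters.* The same pairs are now shattered, and the type is $(1,1)$.

Theorem 6 will give query complexities $\Theta(\log1/\epsilon)$, $\tilde\Theta(\epsilon^{-1/2})$ and $\tilde\Theta(\epsilon^{-1})$, respectively, for $K\ge2$.

## 3 Lower bounds

Given atoms $a_1,\dots,a_N$ in a $j$-slice, let $\mu$ be the law of a random coordinate of a random $a_i$. Each fixed point of the slice has mass at least $1/r$, and every other point that occurs has mass at least $1/(rN)$. Hence
$$\mu^r(\{a_i\})\ \ge\ r^{-r}N^{-j}.\tag{2}$$

**Lemma 1.** *Suppose $\ell<r$. A learner that is told all of $g^*|_S$ in each round, for a set $S$ of at most $s$ points, needs $\Omega(\epsilon^{-1/(\ell+1)}/s)$ rounds.*

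*Proof.* Take a star of size $N$ in an $(\ell+1)$-slice, with $\mu$ as above. Call a point *private to $i$* if it occurs in $a_i$ but not in $S_i$. A point is private to at most one index. On any subset of the support with no point private to $i$, the structures $g_i$ and $g_0$ agree.

Run the learner against $g_0$ for at most $N/(2s)$ rounds. It uses private points of at most $N/2$ indices. So for some $i$, with probability at least $1/2$, it uses no point private to $i$. On that event the run against $g_i$ is identical, and the output is wrong on $a_i$ for at least one of the two targets. By (2), one of them has expected error at least $r^{-r}N^{-(\ell+1)}/4$. Take $N$ to be a small multiple of $\epsilon^{-1/(\ell+1)}$. ∎

**Lemma 2.** *If $k=0$, then $\mathcal G$ is not learnable. If $1\le k<r$, then $Q(\epsilon)=\Omega(\epsilon^{-1/k})$. If $\mathcal G$ is infinite, then $Q(\epsilon)=\Omega(\log1/\epsilon)$.*

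*Proof.* Once its coins and unlabeled points are fixed, a learner making $t$ queries has at most $|\mathcal Y|^t$ possible outputs.

If $k<r$, take $N$ shattered atoms in a $(k+1)$-slice, and choose one of the $2^N$ patterns uniformly. By Hoeffding's inequality, a fixed output errs on fewer than $N/4$ of these atoms with probability at most $e^{-N/8}$. So if $|\mathcal Y|^te^{-N/8}\le1/2$, then (2) gives expected error at least $r^{-r}N^{-k}/8$. This proves the first two claims.

For the third, take $N$ distinct structures and at most $N^2$ atoms that distinguish all pairs of them. By (2), each atom can be given mass at least $w=(rN^2)^{-r}$. An output has error below $w$ for at most one of the $N$ targets. If $|\mathcal Y|^t\le N/2$, a random target therefore has expected error at least $w/2$. ∎

## 4 Learning one slice at a time

### 4.1 Determining a slice

Call an atom *open* if two structures consistent with all answers so far disagree on it. To close many atoms of an $\ell$-slice, we sample a few open ones and ask about every atom on the union of their points. The proof is the symmetrization argument of Kane, Lovett, Moran and Zhang [KLMZ17].

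**Lemma 3.** *Let $U$ be a finite set of atoms in an $\ell$-slice, and let $\delta\le1/2$. After $O(\log(|U|/\delta))$ queries on the points of $U$, no atom of $U$ is open, with probability at least $1-\delta$.*

*Proof.* Let $\sigma\ge1$ bound the size of stars in $\ell$-slices. In each iteration, draw $a_1,\dots,a_{2\sigma}$ independently and uniformly from the open atoms of $U$. Query all atoms on their points, of which there are at most $(2\sigma r)^r$.

Consider one more draw $a_{2\sigma+1}$. Call index $i$ *exposed* if some $g\in\mathcal G$ agrees with $g^*$ on the points of the other $2\sigma$ atoms but disagrees on $a_i$. The exposed atoms form a star with $g_0=g^*$, so there are at most $\sigma$ of them. By symmetry, the last index is exposed with probability below $1/2$. If it is not exposed, then $a_{2\sigma+1}$ is no longer open after the iteration. The expected number of open atoms is thus at most $2^{-t}|U|$ after $t$ iterations. ∎

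One consequence is that $\ell\le k$. If $U$ is shattered, apply the lemma with $\delta=1/2$. For some fixing of the coins, $|\mathcal Y|^{O(\log(2|U|))}$ transcripts must identify at least $2^{|U|-1}$ patterns, so $|U|$ is bounded.

### 4.2 Reduction to a pool

Draw $r$ lists $P_1,\dots,P_r$, each of $n$ independent points. Together they are the *pool*. Let $\nu_i$ be uniform on the list $P_i$, and let $\nu=\nu_1\times\dots\times\nu_r$. Write $D_g=\{a:g(a)\ne g^*(a)\}$.

**Lemma 4.** *If $k\ge1$, then $\ \mathbb E\sup_{g\in\mathcal G}\big(\mu^r(D_g)-2^r\nu(D_g)\big)=O(\log n/n)$.*

*Proof.* We use the relative deviation bound of Vapnik and Chervonenkis [AS93]. Suppose a family of sets has at most $\Pi$ traces on any $2n$ points. Then with probability at least $1-4\Pi e^{-nt^2/4}$, each member $B$ satisfies $\mu(B)-\nu_i(B)\le t\sqrt{\mu(B)}$, and therefore $\mu(B)-2\nu_i(B)\le t^2$.

Fix all coordinates except the $i$th, and let $B_g\subseteq\mathcal X$ be the corresponding section of $D_g$. By (1), $\Pi$ is polynomial in $n$, so
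$$\mathbb E\sup_g\big(\mu(B_g)-2\nu_i(B_g)\big)=O(\log n/n),$$
uniformly over the fixed coordinates.

Let $\mu_i=\nu_1\times\dots\times\nu_i\times\mu^{r-i}$. The measures $\mu_{i-1}$ and $\mu_i$ have the same marginal off coordinate $i$, and this marginal is independent of $P_i$. Integrating against it gives
$$\mathbb E\sup_g\big(\mu_{i-1}(D_g)-2\mu_i(D_g)\big)=O(\log n/n).$$
Multiply by $2^{i-1}$ and sum over $i$. ∎

From now on $n$ is a large multiple of $\epsilon^{-1}\log(1/\epsilon)$. It is enough to find, for each fixed pool, a function $h$ with expected $\nu$-error at most $\epsilon/2^{r+2}$. The member of $\mathcal G$ nearest to $h$ under $\nu$ has at most twice this $\nu$-error, and so has expected error at most $\epsilon$.

### 4.3 From slices to error

Fix the pool. For each $i$, draw a list $T_i$ of $m$ independent *anchors* from $\nu_i$, and let $\tau_i$ be uniform on $T_i$. For $I\subseteq[r]$, let $\nu^I$ be the product measure that uses $\tau_i$ for $i\in I$ and $\nu_i$ elsewhere. It measures error on slices whose fixed points are anchors.

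The proof of Lemma 4 would relate $\nu$ to $\nu^I$ with an additive loss of about $1/m$. The next lemma improves this to about $1/m^k$. The reason is that an error escapes the anchors only if it is exceptional in $k$ coordinates at once.

**Lemma 5.** *Let $1\le\kappa\le k$. With probability at least $1-1/n$, for all $g\in\mathcal G$ and all $j\le r-\kappa+1$,*
$$\nu(D_g)\ \le\ C\left(\max_{|I|=j}\nu^I(D_g)+\Big(\frac{\log n}{m}\Big)^{\kappa}\right).$$

*Proof.* Take $J\subseteq[r]$ with $|J|=\kappa$, and write $\nu_J=\prod_{i\in J}\nu_i$. Fix pool points in the coordinates outside $J$, and let $E\subseteq\prod_{i\in J}P_i$ be the resulting section of $D_g$. For $i\in J$ and $x\in P_i$, let $f_i(x)$ be the $\nu_{J\setminus\{i\}}$-measure of the section of $E$ at $x_i=x$.

Consider the level sets $\{f_i>u\}$ for $u\ge0$. By (1), there are only polynomially many in $n$, over all choices of $J$, the fixed points, $g$, $i$ and $u$. None depends on the anchors. Let $\gamma=C'\log n/m$, with $C'$ large. By a Chernoff bound and a union bound, with probability at least $1-1/n$ every level set $L$ with $\nu_i(L)\ge\gamma$ has $\tau_i(L)\ge\nu_i(L)/2$. Assume this holds.

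Let $B_i$ be the largest level set of $f_i$ with $\nu_i(B_i)<\gamma$. It may be empty. Level sets are nested, so each one either lies inside $B_i$ or has measure at least $\gamma$. Hence
$$\int_{P_i\setminus B_i}f_i\,d\nu_i=\int_0^1\nu_i(\{f_i>u\}\setminus B_i)\,du\ \le\ 2\int_0^1\tau_i(\{f_i>u\})\,du=2\int f_i\,d\tau_i.$$
A tuple of $E$ either lies in $\prod_{i\in J}B_i$ or has $x_i\notin B_i$ for some $i$. Therefore
$$\nu_J(E)\ \le\ \gamma^\kappa+2\sum_{i\in J}\int f_i\,d\tau_i.$$

Now let $|I|\le r-\kappa$ and choose $J$ disjoint from $I$. Averaging over the fixed points according to $\nu^I$ gives
$$\nu^I(D_g)\ \le\ \gamma^\kappa+2\sum_{i\in J}\nu^{I\cup\{i\}}(D_g).$$
Start at $I=\emptyset$ and apply this inequality $j$ times. ∎

### 4.4 Rate of convergence

Lemma 5 says that it suffices to be accurate on the $k$-slices through anchors. Each of these can in turn be learned from a random selection of its $\ell$-slices, as in Figure 1.

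> Draw a pool, and $m=\Theta(\epsilon^{-1/k}\log n)$ anchors per coordinate.
>
> For each $J\subseteq[r]$ of size $k$, each way of filling the coordinates outside $J$ with anchors, and each $J'\subseteq J$ of size $k-\ell$, repeat $\Theta(m^{k-\ell}\log n)$ times:
> - Fill the coordinates in $J'$ with a draw from $\nu_{J'}$.
> - Apply Lemma 3 to the pool atoms of the resulting $\ell$-slice.
>
> Output any $\hat g\in\mathcal G$ consistent with the answers.

*Figure 1: Learning by slices, for a class of type $(\ell,k)$.*

**Theorem 6.** *Let $\mathcal G$ have type $(\ell,k)$.*

*(a) If $k=0$, then $\mathcal G$ is not learnable.*

*(b) If $\ell=r$, then $Q(\epsilon)=O(\log1/\epsilon)$. This is tight when $\mathcal G$ is infinite.*

*(c) In all other cases,*
$$\Omega\big(\epsilon^{-1/\min(\ell+1,k)}\big)\ \le\ Q(\epsilon)\ \le\ O\big(\epsilon^{-(r-\ell)/k}\log^{r+2}(1/\epsilon)\big).$$

*The upper bounds use $O(\epsilon^{-1}\log(1/\epsilon))$ unlabeled points and output a member of $\mathcal G$.*

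*Proof.* Part (a) and the lower bound in (b) are in Lemma 2. The lower bound in (c) is Lemma 1 with $s=r$ when $\ell<k$, and Lemma 2 when $\ell=k$. For the upper bound in (b), apply Lemma 3 to all $n^r$ pool atoms, with $\delta=1/n$.

For the upper bound in (c), run the algorithm of Figure 1. It calls Lemma 3 a total of $O(m^{r-\ell}\log n)$ times. With $O(\log n)$ queries per call, all calls succeed with probability at least $1-1/n$. This gives the stated number of queries.

Fix one of the $k$-slices through anchors, with free coordinates $J$. We claim that the section of $D_{\hat g}$ in it has $\nu_J$-measure at most $m^{-k}$. If $\ell=k$, the section is empty. Otherwise put $b=k-\ell$. Shearer's inequality [CGFS86] states that a set $E\subseteq[n]^k$ and its coordinate projections $E_{J'}$ satisfy
$$|E|^{\binom{k-1}{b-1}}\ \le\ \prod_{|J'|=b}|E_{J'}|.$$
Identify each list $P_i$ with $[n]$. Any section $E$ of any $D_g$ with $\nu_J(E)>m^{-k}$ then has a projection with $\nu_{J'}(E_{J'})>m^{-b}$. The $Cm^b\log n$ draws from $\nu_{J'}$ all miss this projection with probability at most $n^{-C}$. If one of them hits it, then $g$ is wrong on an $\ell$-slice that has been determined, so $g\ne\hat g$. By (1) there are polynomially many sections. Thus the claim holds for all the slices with probability at least $1-1/n$.

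It follows that $\nu^I(D_{\hat g})\le m^{-k}$ whenever $|I|=r-k$. Lemma 5 gives
$$\mathbb E\,\nu(D_{\hat g})=O\big((\log n/m)^k+1/n\big),$$
which is at most $\epsilon/2^{r+2}$ for suitable constants. ∎

The two bounds in (c) have the same exponent for types $(0,r)$, $(r-1,r)$ and $(r-1,r-1)$. These give $1$, $1/r$ and $1/(r-1)$.

## 5 Which rates occur

### 5.1 General structures

The distance between the bounds of Theorem 6(c) reflects real differences between classes. The following lemma is proved in the appendix, using random subsets of Reed–Solomon codes.

**Lemma 7.** *Let $0\le\ell<k\le r$ and $\beta\in(r-\ell-1,\ r-\ell]$, and suppose $\beta/k\ge1/(\ell+1)$. There is a class of arity $r$, with star level at least $\ell$ and shattering level at least $k$, for which $Q(\epsilon)=\epsilon^{-\beta/k+o(1)}$.*

**Theorem 8.** *For $r\ge2$, the set of exponents of learnable classes of arity $r$ is*
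$$\Big\{0,\frac1r\Big\}\ \cup\ \Big[\frac1{r-1},\ r\Big].$$
*For classes of finite dimension it is*
$$\Big\{0,\frac1r\Big\}\ \cup\ \Big[\frac1{r-1},\ 1-\frac1r\Big]\ \cup\ \{1\},$$
*where the interval is empty if $r=2$.*

*Proof.* We first rule out other values, using Theorem 6. Type $(r,r)$ has exponent 0 and type $(r-1,r)$ has exponent $1/r$. Every other learnable type has $\min(\ell+1,k)\le r-1$, so its exponent lies in $[1/(r-1),r]$. If $k=r$, the exponent is 1 when $\ell=0$ and at most $1-1/r$ when $\ell\ge1$.

Exponent 0 is attained by a single structure. Lemma 7 with $k=r$ gives $1/r$ from $(\ell,\beta)=(r-1,1)$, and 1 from $(\ell,\beta)=(0,r)$.

For $\alpha\in[1/(r-1),1-1/r]$, take $k=r$, $\beta=r\alpha$, $b=\lceil\beta\rceil$ and $\ell=r-b$. Then $2\le b\le r-1$, and we need $\alpha\ge1/(r-b+1)$. For $b=2$ this is given. For $b\ge3$, the integers $b-1$ and $r-b+1$ are at least 2 and sum to $r$, so their product is at least $r$. Hence $\alpha>(b-1)/r\ge1/(r-b+1)$.

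For general $\alpha\in[1/(r-1),r]$, take $k=\lceil1/\alpha\rceil$, $\ell=k-1$ and $\beta=k\alpha\ge1$. Apply Lemma 7 in arity $r'=\ell+\lceil\beta\rceil$. If $k=1$, then $r'=\lceil\alpha\rceil\le r$. If $k\ge2$, then $\beta<2$, so $r'\le k+1\le r$. Finally, view the class as having arity $r$ by ignoring the last $r-r'$ coordinates. This does not change $Q$. ∎

### 5.2 Clusterings, rankings, hierarchies and metrics

Trees obey constraints that remove part of this spectrum. Consider a hierarchy on a finite set $P$. The *link* of distinct $x,y\in P$ is the list of answers $g(x,y,z)$ for $z\in P$. Knowing it is equivalent to knowing three sets: the smallest cluster $C(x,y)$ containing both points, and its children containing $x$ and $y$.

**Lemma 9.** *For nonempty $T\subseteq P$, the links of all pairs in $T$ can be deduced from $|T|-1$ adaptively chosen links.*

*Proof.* Add points one at a time. Suppose all links within $T'$ are known, and let $z$ be the next point. These links include every triple of $T'\cup\{z\}$. So we can choose $x\in T'$ that minimizes the cluster $C(x,z)$. Obtain the link of $(x,z)$, and let $y\in T'\setminus\{x\}$.

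If $y\notin C(x,z)$, the three sets for $(y,z)$ are those for $(y,x)$. Otherwise $C(y,z)=C(x,z)$ by minimality, and we know its children containing $x$ and $z$. Either $y$ lies in the same child as $x$, or $C(x,y)=C(x,z)$ and the link of $(x,y)$ gives the child containing $y$. ∎

**Theorem 10.** *The exponents of learnable classes are exactly those in the table of Section 1. Moreover, when $k\ge1$ and $\ell<r$,*
$$Q(\epsilon)=\tilde\Theta\big(\epsilon^{-1/\min(\ell+1,k)}\big)\tag{3}$$
*for every class of rankings, of binary hierarchies, or of clusterings with at most $K$ clusters. The same holds for finite-dimensional classes of flat clusterings or of hierarchies.*

*Proof.* The first and last rows follow from Theorems 6 and 8. Here we exclude the exponents missing from the other rows. Examples attaining the listed ones are in the appendix.

The target can be found on the entire pool with $O(Kn)$ queries for $K$-clusterings. It takes $O(n\log n)$ for rankings, by sorting, and for binary hierarchies [KLW96, EK18]. It takes $O(n^2)$ for hierarchies, by Lemma 9, and $O(n^2\log n)$ for metrics, by sorting the distances from each point. So $Q(\epsilon)$ is $\tilde O(1/\epsilon)$ in the first three cases and $\tilde O(1/\epsilon^2)$ in the last two.

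For $K$-clusterings with $\ell\ge1$, Lemma 3 finds the cluster of any given point within the pool using $O(\log n)$ queries. Doing this $K$ times gives exponent 0. If $\ell=0$, the exponent is at least 1.

For hierarchies with $\ell=0$ or $k=1$, the exponent is also at least 1. Suppose instead that $\ell\ge1$ and $k\ge2$. Draw $m=\Theta(\epsilon^{-1/2}\log n)$ anchors per coordinate. A link lies in a 1-slice, so Lemmas 3 and 9 determine the links of all pairs of anchors with $O(m\log n)$ queries, except with probability $1/n$. Every consistent $\hat g$ then has $\nu^I(D_{\hat g})=0$ for $|I|=2$. Lemma 5 with $\kappa=j=2$ shows that $Q(\epsilon)=\tilde O(\epsilon^{-1/2})$.

Together with Theorem 8, these bounds exclude every unlisted exponent. They also prove (3). If $\min(\ell+1,k)=r$, use Theorem 6. If the minimum is 1, use the $\tilde O(1/\epsilon)$ bound, which in finite dimension comes from Theorem 6. The only remaining case is that of hierarchies with minimum 2, treated above. ∎

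## 6 Partial correction

### 6.1 Accommodating noisy feedback

The expert need not answer the atom that interests the learner. On a small set of points, we can deal with this by displaying every candidate in turn.

**Lemma 11.** *Under Assumptions 1 and 2, if $|S|\le r$ and $\delta\le1/2$, then $g^*|_S$ can be found with probability at least $1-\delta$ in $O(\log1/\delta)$ rounds.*

*Proof.* There are $B\le|\mathcal Y|^{r^r}$ candidates $g|_S$. Display each of them $M$ times, and choose the one that disagrees with the fewest reports overall. Fix an incorrect candidate $h$. In a round with report $(a,y)$, let
$$Z=\mathbf 1[h(a)\ne y]-\mathbf 1[g^*(a)\ne y].$$
The conditional mean of $Z$ is always nonnegative, and is at least $\lambda p_o$ when $h$ is displayed. By the Azuma–Hoeffding inequality, the sum of these variables is nonpositive with probability at most $\exp(-\lambda^2p_o^2M/(2B))$. A union bound over $h$ completes the proof. ∎

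### 6.2 The value of larger snapshots

**Theorem 12.** *Let $\mathcal G$ be learnable and $s\ge r$. Under Assumptions 1 and 2:*

*(a) $s^{-r}Q(\epsilon)\le R_s(\epsilon)\le O\big(Q(\epsilon/2)\log(1/\epsilon)\big)$. So for fixed $s$, Theorems 8 and 10 also hold for $R_s$.*

*(b) If $\mathcal G$ has finite dimension, then $R_s(\epsilon)=\tilde O\big(1+Q(c\epsilon)/s\big)$ for a constant $c>0$.*

*(c) For every finite-dimensional class of flat clusterings, rankings or hierarchies with $\ell<r$,*
$$R_s(\epsilon)=\tilde\Theta\Big(1+\frac{\epsilon^{-1/(\ell+1)}}{s}\Big).$$

*Proof.* One admissible expert truthfully corrects the first wrong atom, or confirms the first atom if none is wrong. This expert can be simulated with $s^r$ queries per round, which gives the lower bound in (a). For the upper bound, answer each query by Lemma 11. Since $Q$ is polynomial in $1/\epsilon$, a value $\delta=\epsilon^{O(1)}$ suffices.

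For (b), draw a pool, and let $\bar\nu$ be the average of $\nu_1,\dots,\nu_r$, so that $\nu\le r^r\bar\nu^r$. It suffices to simulate a learner that makes $Q(c\epsilon)$ queries under the distribution $\bar\nu$. Fix its coins and samples in advance.

Let $V$ be the set of restrictions of $\mathcal G$ to the pool. By (1), $\log|V|=O(\log n)$. Let $h$ be the plurality vote of $V$ on each atom. Run the learner for $\lfloor s/r\rfloor$ further queries, answering them according to $h$, and let $S$ be the set of points involved. We then perform a *test*, which either confirms that $h|_S=g^*|_S$ or finds an atom on which $h$ is wrong, along with its true answer.

If the test confirms, we keep the simulated steps. Otherwise we undo them, remove from $V$ the members that contradict the true answer, and recompute $h$. This at least halves $V$. The number of tests is therefore $O(Q(c\epsilon)/s+\log n)$.

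To perform a test, suppose first that $h|_S$ is the restriction of a member of $\mathcal G$. Display it $O(\log1/\delta)$ times, and use Lemma 11 to find the true answer to each selected atom. If the display is wrong, Assumption 2 ensures that a wrong atom is selected, except with probability $\delta$.

Otherwise let $S'\subseteq S$ be minimal such that $h|_{S'}$ is not the restriction of a member of $\mathcal G$. Then $h$ is wrong somewhere on $S'$. If $|S'|\le r$, apply Lemma 11. If $|S'|>r$, choose $r+1$ points of $S'$. Every atom omits one of them, so $h$ is wrong on one of the $r+1$ sets $S'\setminus\{x\}$. By minimality, $h$ can be displayed on each of these sets, and we test them as before.

Each test takes $O(\log^2 1/\delta)$ rounds. With $\delta=\epsilon^{O(1)}$, all tests succeed except with probability $c\epsilon$. If a failure causes the round budget to be exceeded, we stop and output anything. This proves (b).

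Part (c) follows from (b), equation (3) and Lemma 1. ∎

### 6.3 Relation to structural query-by-committee

Structural QBC [DT18] maintains a posterior over $\mathcal G$. With query distribution $\mu^s$, it selects a snapshot $q$ with probability proportional to $\mu^s(q)u(q)$. Here $u(q)$ is the expected fraction of atoms of $q$ on which two posterior samples disagree. One uncertain atom is enough for a snapshot to be selected, whereas Lemma 3 deliberately combines several. The difference can be exponential, as we prove in the appendix.

**Lemma 13.** *There is a class of arity 2 with $Q(\epsilon)=O(\log1/\epsilon)$ on which, for each fixed $s\ge2$, structural QBC with query distribution $\mu^s$ needs $\Omega(\epsilon^{-1/3})$ rounds in the worst case. This holds for every prior, and without noise.*

## 7 Related work

**Active learning.** Hanneke and Yang [HY15] characterized the minimax label complexity of classifiers by the star number. Kane, Lovett, Moran and Zhang [KLMZ17] allowed additional local queries, such as comparisons, and obtained the same dichotomy with the inference dimension. Our stars are the obstruction to a small inference dimension, with atoms in place of points. Theorem 6(b), Lemma 3 and the coupling in Lemma 1 are adaptations of their arguments. In both works error is measured on single points, so intermediate exponents do not arise.

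For a fixed distribution, Dasgupta [D05] gave upper and lower bounds using the splitting index, and Tosh and Hsu [TH20] extended them to structures and noise. The two sides of those bounds differ by a dimension or a log prior mass. The bounds do not say which rates can occur, and many of the classes treated here have infinite dimension. Our parameters are combinatorial and our bounds are for the worst distribution. A geometric account for particular distributions, in the manner of Nowak [N11], is a separate problem.

**Learning relations.** Passive learning under product distributions is studied by Livni and Mansour [LM19], Coregliano and Malliaris [CM24, CM25], and Chernikov and Towsner [CT25]. The condition $k\ge1$ is essentially the one that characterizes learnability in [CM24, CM25]. Handling one coordinate at a time, as in Lemma 4, is also familiar from this literature. Our concern is the number of atoms that an adaptive learner must query, which depends on the higher slices as well.

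Random sets of fractional dimension, like those behind Lemma 7, go back to Blei and Körner [BK84]. The gaps in Theorem 8 resemble the jumps in the growth of hereditary graph properties [BBW00].

**Interactive clustering and partial correction.** Dasgupta and Luby [DL17] introduced the general model of partial correction and analyzed it for random snapshots. The query complexity of recovering an unrestricted binary hierarchy on $n$ points is known [KLW96, EK18]. Theorem 10 concerns arbitrary subclasses, and so describes how much prior knowledge can save. The proof of Theorem 12(b) builds on the halving algorithm [L88] and on the use of majority votes to answer membership queries [H95].

As in [DT18], Assumption 1 lets a repeated question produce a fresh answer, and Lemma 11 relies on this. We do not know the possible rates when the expert's mistakes persist, or when the target lies outside $\mathcal G$.

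## A Deferred proofs

### A.1 Proof of Lemma 7

Write $\alpha=\beta/k$ and $\theta=r-\ell-\beta\in[0,1)$.

**The class.** For each large prime $p$, let the block $X_p$ consist of $r$ disjoint copies $X_{p,1},\dots,X_{p,r}$ of $\mathbb F_p$. Let $\mathcal X$ be the disjoint union of the blocks. The *codewords* of $X_p$ are the tuples $(f(1),\dots,f(r))\in\prod_iX_{p,i}$, for polynomials $f$ of degree below $r-\ell$. Any values in any $r-\ell$ coordinates determine exactly one codeword.

Form $H_p$ by keeping each codeword independently with probability $p^{-\theta}$. We can choose these sets so that the following hold.

1. $|H_p|\ge p^\beta/2$.
2. Each $k$-slice contains at most $2p^{k-\ell-\theta}$ elements of $H_p$.
3. For each $\eta\in\{1,\frac12,\frac13,\dots\}$ there is a constant $C_\eta$, independent of $p$, with this property. Restrict $r-\ell$ coordinates to nonempty sets $A_i\subseteq X_{p,i}$, and put $W=\prod|A_i|$ and $v=\max|A_i|$. Then at most $p^{\eta-\theta}W+C_\eta v$ elements of $H_p$ meet the restriction.

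The first two hold with probability $1-o(1)$, by Chernoff and union bounds, since the means are positive powers of $p$.

In the third, the count is binomial with mean $p^{-\theta}W$. It reaches $u=p^{\eta-\theta}W+C_\eta v$ with probability at most $(ep^{-\eta})^u$. For $C_\eta=2(r+1)/\eta$ and large $p$, this is at most $p^{-(r+1)v}$. There are at most $2^rp^{rv}$ restrictions with a given $v$, so the total failure probability is $o(1)$. We can thus require the property for more and more values of $\eta$ as $p$ grows. For each $\eta$, enlarging $C_\eta$ covers the finitely many remaining primes.

Let $\mathcal G$ consist of the indicators of those sets $F$ that lie within a single $H_p$ and have at most one element in each $k$-slice. No two atoms of a $k$-slice are shattered. An $\ell$-slice contains at most one atom whose answer varies over $\mathcal G$. So the levels are at least $k$ and $\ell$.

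**Lower bound.** Let $\mu$ be uniform on $X_p$. Say that two elements of $H_p$ *conflict* if they share a $k$-slice. Each element conflicts with at most $\Delta=2\binom rkp^{k-\ell-\theta}$ others. Mark the elements independently with probability $\rho=1/(2\Delta)$. Let the target $F$ consist of the marked elements that conflict with no other marked element.

Fix $e\in H_p$. With probability at least $1/2$, nothing that conflicts with $e$ is marked. Condition on such values of the other marks, and on the learner's coins and samples. Changing the mark of $e$ now changes $F$ only at $e$. So whether $e$ is queried does not depend on its mark. If it is not queried, the output does not depend on the mark either, and is wrong at $e$ with probability at least $\rho$.

A learner with $t$ queries therefore makes at least $\rho(|H_p|/2-t)$ mistakes in expectation. For $t\le p^\beta/8$ this is $\Omega(p^{r-k})$. Each atom has mass $(rp)^{-r}$, so the expected error is $\Omega(p^{-k})$. Bertrand's postulate supplies a suitable prime of order $\epsilon^{-1/k}$, and $Q(\epsilon)=\Omega(\epsilon^{-\alpha})$.

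**Upper bound.** If $\theta=0$, use Theorem 6. Otherwise fix $\eta<\theta$ as in property 3. By Lemma 4 and a rescaling of $\epsilon$, it suffices to reach $\nu$-error $\epsilon$ on a pool.

Let $w_p=\max_i\nu_i(X_p)$, so that $\sum_pw_p\le r$. Divide the support of $\nu_i$ within $X_{p,i}$ into at most $L=O(\log n)$ groups, in each of which masses differ by at most a factor of 2. The products of these groups form at most $L^r$ boxes per block.

Consider a box with side lengths $v_1\ge\dots\ge v_r$. Each of its atoms has mass at most $(2w_p)^r/(v_1\cdots v_r)$. The target has at most $v_{k+1}\cdots v_r$ elements in the box, so their total mass is at most $(2w_p)^r/(v_1\cdots v_k)$.

Query all elements of $H_p$ in those boxes that satisfy
$$v_1\cdots v_k\ \le\ M_p:=(2w_pL)^r/\epsilon,$$
and output the set of positive answers. The target lies in one block, and each skipped box contributes at most $\epsilon/L^r$. The $\nu$-error is thus at most $\epsilon$.

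For a queried box, apply property 3 to its $r-\ell$ shortest sides. The number of queries in the box is at most
$$p^{\eta-\theta}v_{\ell+1}\cdots v_r+C_\eta v_{\ell+1}.$$
Put $b=(v_1\cdots v_k)^{1/k}$. Then $b\le p$, $b\le M_p^{1/k}$, and $v_{\ell+1}\cdots v_r\le b^{r-\ell}$. Since $\eta<\theta$, the first term is at most $b^{\beta+\eta}\le M_p^{\alpha+\eta}$. Since $\ell+1\le k$, we also have $v_{\ell+1}\le M_p^{1/(\ell+1)}\le M_p^\alpha$.

Finally, $r\alpha\ge1$ implies $\sum_pw_p^{r(\alpha+\eta)}\le r$. The total number of queries is $\tilde O(\epsilon^{-\alpha-\eta})$, and $\eta$ can be taken arbitrarily small. ∎

### A.2 Examples for Theorem 10

A single structure has exponent 0. The remaining exponents come from four constructions.

**Local changes.** Fix a ranking with infinitely many disjoint adjacent pairs, or a binary hierarchy with infinitely many disjoint three-leaf clusters. Give each such group one alternative arrangement. An $(r-1)$-slice contains only boundedly many atoms affected by these changes, while one affected atom from each group gives a star.

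Allowing at most one group to change gives type $(r-1,r)$. Allowing any set of groups to change gives type $(r-1,r-1)$. This yields exponents $1/2$ and $1$ for rankings, and $1/3$ and $1/2$ for binary hierarchies.

**Moving one point.** Let $g_0$ be the clustering with a single infinite cluster, or a binary hierarchy whose root has an infinite child $A$. Let $g_x$ separate $x$ from all other points, as its own cluster or as a child of a new root.

These classes have at most $rN+1$ patterns on $N$ atoms, so $k=r$. For clusterings, the atoms $(y,x)$ with $y$ fixed and $x\ne y$ form stars. For hierarchies, fix $y\in A$ and $z\notin A$, and use the atoms $(y,z,x)$ with $x\in A\setminus\{y\}$. The type is $(0,r)$ and the exponent is 1.

**Encoding the classes of Lemma 7.** Suppose we assign a structure $g_F$ to each set $F$, with the following properties. The answers to the reorderings of any $e\in H_p$ depend only on whether $e\in F$, and at least one of them does depend on it. All other answers are constant. Then queries translate one for one, and errors change by a factor of at most $r!$. The exponent is preserved.

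For $r=2$, each $F$ is a matching. Making its pairs into clusters, and all other points into singletons, is such an encoding. This gives flat clusterings with exponent $1/2$ and with every exponent in $(1,2]$.

For $r=3$, $\ell=1$ and $k=2$, the exponents range over $(1/2,1]$, and each pair of points lies in at most one codeword. Enumerate all pairs of points so that $\{x,y\}$ and $\{x,z\}$ are consecutive whenever $(x,y,z)\in H_p$. Give the $j$th pair distance $1+1/j$, and exchange these two consecutive distances for each $(x,y,z)\in F$. All distances lie in $[1,2]$, so the result is a metric. An exchange affects only the atoms $(x,y,z)$ and $(x,z,y)$, as required.

**From matchings to hierarchies and metrics.** For an exponent in $(1,2]$, regard each matching above as a hierarchy of depth two. A link is determined by the partners of its two points, so this class is learnable.

A pair question can be answered by adding any third pool point. If the pool has no third point, its triples need no queries. Conversely, a triple is determined by its six ordered pairs. Running the pair learner under $\bar\nu$, the average of the $\nu_i$, therefore transfers the upper bound.

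For the lower bound, $\mu$ is uniform on $X_p$. Each triple question costs at most six pair questions. A predictor for triples yields a predictor for pairs, with at most twice the error, by adding a random third point. So the exponent is unchanged.

Finally, every countable hierarchy is induced by an ultrametric. The induced tree on three points and the distance comparisons among them determine each other. Thus all these exponents for hierarchies also occur for metrics. ∎

### A.3 Proof of Lemma 13

Let $\mathcal X=\{0,1,2,\dots\}$. For $i\ge1$, let $g_i(x,y)=1$ if $(x,y)=(0,i)$ or $1\le x\le i<y$, and let $g_i(x,y)=0$ otherwise. There are $O(N)$ patterns on $N$ atoms, so the dimension is finite.

Let $y_1<\dots<y_m$ be the nonzero pool points. Query $(y_1,y_m)$. If the answer is 1, binary search on the atoms $(y_1,y_j)$ finds the $j$ with $y_j\le i<y_{j+1}$. If the answer is 0, set $j=m$. If 0 is in the pool, also query $(0,y_j)$. This determines the target on the pool, so $Q(\epsilon)=O(\log1/\epsilon)$.

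Now let $\mu$ give mass $N^{-3}$ to each of $1,\dots,N$, and the rest to 0. Use the truthful expert from the proof of Theorem 12. In any round, let $\xi$ be the probability that two posterior samples differ on the support of $\mu$. If $\xi=0$, no further query is made.

Two structures that differ on the support differ on some atom $(0,y)$ with $y\le N$. Hence
$$\mathbb E_{q\sim\mu^s}\,u(q)\ \ge\ \frac{\xi}{2s^2N^3}.$$
Snapshots with two or more nonzero points contribute at most $\xi s^2N^{-4}$ to this expectation. They are therefore selected with probability at most $2s^4/N$.

Run the algorithm for $t\le N/(16s^4)$ rounds against $g_{N+1}$, which is zero on the support. With probability at least $7/8$, every snapshot has at most one nonzero point. In that case the run against $g_i$ is identical for all but $t$ values of $i\le N$. So for some $i$, the two runs coincide with probability at least $3/4$. The two targets differ on $(0,i)$, which has mass at least $N^{-3}/2$. One of them thus has expected error $\Omega(N^{-3})$, whatever is output. Take $N$ to be a small multiple of $\epsilon^{-1/3}$. ∎
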